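\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\divcsp}{\textsc{diverse csp}$(\Gamma)$}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\pat}{\mathbf{p}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcounter{prgline}
\newenvironment{program}
 {\begin{list}{\arabic{prgline}}{\usecounter{prgline}
  \setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}}
 {\end{list}}

\title{Approximating Max Hamming Constraint Satisfaction\\
with Many Solutions:\\ Languages with Equality and Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding $k$ solutions of a constraint satisfaction instance whose smallest pairwise Hamming distance is as large as possible. We classify its approximability for every finite constraint language, over any finite domain, that contains equality and all constants. When a single solution can be found efficiently, there are three cases. In the first, there is an algorithm whose ratio is independent of both $k$ and the number $n$ of variables. In the second, there is an algorithm with ratio $O(k)$, and this order is optimal under the Small Set Expansion Hypothesis. In the third, ratio $n^{1/3-\varepsilon}$ is NP-hard for every fixed $k\ge2$. The algorithms are deterministic, and for a fixed language they run in time polynomial in $k$ and the size of the instance.
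\end{abstract}

\section{Introduction}

A solver that returns one schedule leaves its user no choice, and one that returns twenty almost identical schedules does little better. The user needs a number of solutions that are all far from each other. Much of the theory of this task concerns two solutions. Crescenzi and Rossi \cite{CR} studied the approximability of the maximum Hamming distance for Boolean constraint languages. Exact exponential algorithms were given by Angelsmark and Thapper \cite{AT} for finite domains and by Dahll\"of \cite{Dah} for exact satisfiability. Gima \emph{et al.}\ \cite{Gima} considered tractable classes of formulae. The version with $k$ solutions was formulated by Hebrard \emph{et al.}\ \cite{Heb}. Austrin \emph{et al.}\ \cite{Aus} approximate it for CNF formulae in exponential time, and Goswami and Srinivasan \cite{GS} study diversity for maximum constraint satisfaction and for formulae of bounded degree.

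Our starting point is Dahll\"of's paper. It is motivated by the need for several alternatives, and it asks what can be gained from an external solver and from the structure of the constraints. We ask for which constraints an efficient solver for one solution can be turned into an efficient method for $k$ distant solutions, where $k$ is part of the input.

We maximize the \emph{smallest} pairwise distance. (For the sum of the distances, repeating a farthest pair is already within a constant factor of the optimum.) If all solutions are listed, then repeatedly adding the solution farthest from those already chosen has ratio 2 \cite{RRT}. Without such a list, each step asks for a solution that is far from up to $k-1$ others at once, which a solver does not provide.

We answer the question for all finite languages that contain equality and the constants, so that variables can be duplicated and given fixed values. If such a language is tractable, then the answer depends on two kinds of binary relation: \emph{conflict relations}, which generalize $\bar x\lor\bar y$, and \emph{implications} on two values.
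\begin{itemize}
\item If the language defines neither, there is a constant ratio, however many solutions are requested.
\item If it defines an implication but no conflict relation, there is a ratio $O(k)$. Under the Small Set Expansion Hypothesis, a ratio $o(k)$ is NP-hard.
\item If it defines a conflict relation, ratio $n^{1/3-\varepsilon}$ is NP-hard for every fixed $k\ge2$.
\end{itemize}
Thus, under that hypothesis and $\mathrm{P}\neq\mathrm{NP}$, none of these languages has a best ratio of order $\log k$ or $\sqrt k$. To our knowledge the dependence on $k$ has not been classified before.

The main contributions are two algorithms, $P$ and $Q$. Algorithm $P$ joins small differences between solutions into long walks, and has ratio $O(k)$. Algorithm $Q$ has a constant ratio. It rests on the fact that, when both relations are absent, the solutions map onto a group code on a constant fraction of any prescribed set of non-constant variables. Either such a code yields $k$ distant solutions, or we may discard a few variables and branch into polynomially many instances with smaller domains.

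Throughout, the language is fixed. We have not optimized constants: for a domain of size $q$, the ratio of $Q$ and the exponent of $k$ in its running time are both $q^{O(q)}$.

Section 2 contains preliminaries and the precise statement. Section 3 presents $P$ and $Q$, Section 4 proves the lower bounds, and Section 5 concludes.

\section{Preliminaries}

Let $D$ be a set of $q\ge2$ values. A \emph{language} $\Gamma$ is a finite set of relations over $D$. \emph{We always assume that $\Gamma$ contains the equality relation and the unary relation $\{a\}$ for every $a\in D$.} An \emph{instance} consists of a set $V$ of $n$ variables and constraints from $\Gamma$. A \emph{solution} is a map $x:V\to D$ satisfying all constraints. We write $D_v$ for the set of values that $v$ takes in solutions, and call $v$ \emph{free} if $|D_v|\ge2$. We put $\Delta(x,y)=\{v:x(v)\ne y(v)\}$ and $d(x,y)=|\Delta(x,y)|$.

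In \divcsp{} we are given an instance and a number $k\ge2$ in unary. We seek solutions $x^1,\dots,x^k$, not necessarily distinct, of maximum \emph{value} $\min_{i<j}d(x^i,x^j)$. The maximum is denoted $\opt$. An algorithm has \emph{ratio} $\rho$ if it achieves value at least $\opt/\rho$ on every satisfiable instance.

A relation is \emph{definable} if it is the projection of the solution set of an instance onto some of its variables. A \emph{polymorphism} is an operation on $D$ that, applied coordinatewise, preserves every relation of $\Gamma$. Polymorphisms map solutions to solutions, and because of the constants they are \emph{idempotent}: $g(a,\dots,a)=a$. A nonempty relation is definable iff all polymorphisms preserve it \cite{Gei}.

A \emph{subuniverse} is a nonempty definable subset of $D$; each $D_v$ is one. The least subuniverse containing $S$ is denoted $\gen S$, and consists of the values of polymorphisms on arguments from $S$. A \emph{congruence} of a subuniverse $E$ is a definable equivalence relation on $E$. Its classes are subuniverses, and it is \emph{proper} if there are at least two. An \emph{$E$-polynomial} is an operation on $D$ obtained from a polymorphism by fixing some arguments to elements of $E$. A reflexive and transitive relation on $E$ that is preserved by all unary $E$-polynomials is definable, as one sees by changing the arguments of a polymorphism one at a time.

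We use three known results.
\begin{description}
\item[(F1)] Call $\Gamma$ \emph{tractable} if it has a polymorphism of arity at least two that is invariant under cyclic shifts of its arguments. If $\Gamma$ is tractable, then satisfiability of instances is decidable in polynomial time; otherwise it is NP-complete \cite{BJK,BK,Bul,Zhuk}.
\item[(F2)] A subuniverse $B\subseteq E$ \emph{absorbs} $E$ if some polymorphism takes a value in $B$ whenever one argument is in $E$ and all the others are in $B$. Absorption is transitive. Suppose that $\Gamma$ is tractable and that $R\subsetneq B^2$ is definable, reflexive on $B$, and connected as an undirected graph. Then some proper subuniverse of $B$ absorbs $B$ \cite{BK}.
\item[(F3)] Consider a set of operations on a finite set $U$ that contains the projections and constants and is closed under composition. Suppose that each unary member is constant or a permutation, and that some member depends on at least two arguments. Then either some member is an abelian group operation on $U$, or $|U|=2$ and all members are monotone. This follows from P\'alfy \cite{Pal} for $|U|\ge3$ and from Post \cite{Post} for $|U|=2$.
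\end{description}

For tractable $\Gamma$, (F1) is our external solver. Adding the subuniverses to $\Gamma$ does not change the polymorphisms, so the solver also accepts constraints that restrict a variable to a subuniverse. In particular we can compute each $D_v$, and a solution realizing each of its values.

Suppose that each $v$ in a set $Y\subseteq V$ has been given a congruence $\theta_v$ of $D_v$. The \emph{search tree} for $Y$ is built as follows. At a node, take the first variable of $Y$ whose class is not determined by the choices made so far, and create one child for each class it can still take. Inner nodes have between 2 and $q$ children. The leaves correspond to the vectors of classes that solutions have on $Y$, and the solver lists them with polynomial delay.

Some of our procedures make polynomially many independent random choices from sets of constant size. In each case the objective is a sum of polynomially many probabilities that can be computed by dynamic programming, also after some choices have been fixed. The method of conditional expectations then makes the procedure deterministic.

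We now come to the two central definitions. Let $a\ne b$. A \emph{conflict relation} is a binary relation that contains $(a,b)$, $(b,a)$ and $(b,b)$, but no pair $(c,c)$ with $c\ne b$. An \emph{implication} is a relation $\{(b,b),(b,a),(a,a)\}$.

\begin{theorem}\label{main}
Let $\Gamma$ be a finite language over a finite domain, containing equality and all constants.
\begin{enumerate}
\item If $\Gamma$ is not tractable, then it is NP-hard to find any solution.
\item If a conflict relation is definable, then for all fixed $k\ge2$ and $\varepsilon>0$ it is NP-hard to approximate \divcsp{} within $n^{1/3-\varepsilon}$.
\item If $\Gamma$ is tractable and no conflict relation is definable, then \divcsp{} has a polynomial time algorithm with ratio $(4q^2+8)k$. If in addition an implication is definable, then under the Small Set Expansion Hypothesis ratio $k/8000$ is NP-hard for every fixed $k\ge8000$.
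\item If $\Gamma$ is tractable and neither a conflict relation nor an implication is definable, then \divcsp{} has a polynomial time algorithm whose ratio depends only on $q$.
\end{enumerate}
\end{theorem}

Exact satisfiability with three literals per clause falls under part 1, and 2-\textsc{sat} under part 2. Scheduling with a bounded horizon and constraints $x+c\le y$ falls under part 3: it defines an implication, and the polymorphisms $\min$ and $\max$ exclude conflict relations. Part 4 covers linear equations, and more generally every language with a polymorphism satisfying $m(x,y,y)=m(y,y,x)=x$. It also covers languages without one, such as that given by $\{(0,0),(1,0),(0,2)\}$, which describes independent sets in bipartite graphs.

\section{Approximation Algorithms for \textsc{diverse csp}}

In this section $\Gamma$ is tractable and defines no conflict relation, and all instances are satisfiable. Algorithm $Q$ has the better ratio, but $P$ applies to more languages and introduces a procedure that $Q$ also needs.

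\subsection{Using Short Steps}

Given an integer $r\ge1$, algorithm $P$ looks for $k$ solutions of value at least $r$. It uses a helper $\mathit{Walk}(x,S,Y)$, described below, which moves away from $x$ in short steps until many variables of $Y$ have changed.

\begin{program}
\item \textbf{algorithm} $P(I,k,r)$
\item let $W,Z,S,T,C$ be empty
\item \textbf{while} there are $k$ solutions with distinct restrictions to $V\setminus W$ \textbf{do}
\item \quad take $k$ such solutions; \textbf{if} their value is at least $r$ \textbf{then return} them
\item \quad pick two of them, $u$ and $w$, with $d(u,w)<r$
\item \quad $S:=S\cup\{u,w\}$; $W:=W\cup\Delta(u,w)$
\item \textbf{while} some $y\in S\cup T$ has $d(x,y)\ge r$ for all $x\in C$ \textbf{do}
\item \quad $C:=C\cup\{y\}$; \textbf{if} $|C|=k$ \textbf{then return} $C$
\item \quad join $x,x'\in C$ when $d(x,x')<4r$, and take a spanning forest
\item \quad $Z:=$ the union of $\Delta(x,x')$ over the edges of the forest
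\item \quad \textbf{for} $x\in C$ \textbf{do} $S_x:=\{s\in S:d(x,s)<2r\}$; $Y_x:=\bigcup_{s\in S_x}\Delta(x,s)\setminus Z$
\item \quad $T:=\bigcup_{x\in C}\mathit{Walk}(x,S_x,Y_x)$
\item \textbf{return} $\bot$
\end{program}

To construct $\mathit{Walk}$ we first turn the absence of conflict relations into polymorphisms.

\begin{lemma}\label{join}
For all $a\ne b$ there are $c\in\gen{a,b}\setminus\{b\}$ and a polymorphism $m$ with $m(c,b,b)=m(b,b,c)=c$.
\end{lemma}

\begin{proof}
Choose $c\in\gen{a,b}\setminus\{b\}$ with $\gen{c,b}$ minimal. The pairs $(t(c,b,b),t(b,b,c))$, where $t$ ranges over the ternary polymorphisms, form a definable relation containing $(c,b)$, $(b,b)$ and $(b,c)$. It is not a conflict relation, so $t(c,b,b)=t(b,b,c)=c'\ne b$ for some $t$. By minimality $c=g(b,c')$ for some polymorphism $g$. Put $m(x,y,z)=g(y,t(x,y,z))$.
\end{proof}

Polynomials cannot be applied directly to solutions, since a constant assignment need not be a solution. We therefore supply their constants by means of other solutions. A \emph{pattern} is a sequence $\pat=(p_0,\dots,p_t)$ of distinct values. A \emph{frame} is a sequence $X=(x^0,\dots,x^t)$ of solutions, and it \emph{shows} $\pat$ at $v$ if $x^i(v)=p_i$ for all $i$. Every $\gen\pat$-polynomial can be written as $g(p_0,\dots,p_t,\cdot)$ for a polymorphism $g$. To \emph{evaluate it over $X$} is to apply $g(x^0,\dots,x^t,\cdot)$ to solutions. The result is a solution, and it agrees with the polynomial at every variable where $X$ shows $\pat$. The finitely many polymorphisms that we need are fixed together with $\Gamma$.

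An \emph{escape rule} for a subuniverse $E$ consists of a binary $E$-polynomial $*$ and sets $\emptyset\ne N\subseteq E$, $\Lambda\subseteq D\setminus E$, $F\subseteq D$ and $A\subseteq D\setminus F$ such that
\[
D*D\subseteq N\cup\Lambda,\qquad \Lambda*F\subseteq\Lambda,\qquad N*A\subseteq\Lambda .
\]
Given a rule for $\gen\pat$, the following procedure combines a list of solutions. All polynomials in it are evaluated over $X$.

\begin{program}
\item \textbf{algorithm} $\mathit{Mix}(X,s^1,\dots,s^M)$
\item $y:=$ the evaluation of a constant polynomial with value in $N$
\item \textbf{for} $i:=1$ to $M$ \textbf{do} with probability $1/2$ let $y:=y*s^i$
\item \textbf{return} $y$
\end{program}

\begin{lemma}\label{mix}
(a) Suppose that $X$ shows $\pat$ at $v$, that some $s^i(v)$ is outside $F$, and that the last such value is in $A$. Then $\mathit{Mix}$ returns a solution with $y(v)\notin\gen\pat$ with probability at least $1/2$.

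(b) For all $a\ne b$ there is an escape rule for $\{b\}$ with $F=\{b\}$ and $A=\{a\}$.
\end{lemma}

\begin{proof}
(a) The value $y(v)$ is always in $N\cup\Lambda$. Consider the last step with $s^i(v)\notin F$. If $y(v)\in\Lambda$, then skipping the step keeps it there. If $y(v)\in N$, then performing the step moves it to $\Lambda$. Later steps preserve membership in $\Lambda$.

(b) Take $c$ and $m$ from Lemma \ref{join}, and a polymorphism $g$ with $g(b,a)=c$. The map $h(y)=m(y,b,b)$ fixes $b$ and $c$. Let $N=\{b\}$, let $\Lambda$ be the set of values whose orbit under $h$ avoids $b$, and put $y*z=h^q(m(y,b,g(b,z)))$. An orbit that reaches $b$ does so within $q$ steps, which gives the first inclusion. The others follow from $y*b=h^{q+1}(y)$ and $b*a=c$.
\end{proof}

\begin{lemma}\label{walk}
Let $x$ be a solution, $S=\{s^1,\dots,s^M\}$ a set of solutions, and $Y\subseteq\bigcup_i\Delta(x,s^i)$. In polynomial time one can compute a sequence $\mathit{Walk}(x,S,Y)$ of solutions $x=y^0,y^1,\dots,y^M$ such that $d(y^{i-1},y^i)\le d(x,s^i)$ for all $i$ and $|\Delta(x,y^M)\cap Y|\ge|Y|/(2q^2)$.
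\end{lemma}

\begin{proof}
For $v\in Y$ let $b=x(v)$ and let $a$ be the last value $s^i(v)$ different from $b$. Some pair $(a,b)$ occurs for at least $|Y|/q^2$ variables. Run $\mathit{Mix}$ with the rule for this pair and the frame $(x)$. By Lemma \ref{mix}, each of these variables ends up different from $b$ with probability at least $1/2$. The value at one variable follows a Markov chain on $D$, so we can fix the random choices such that at least half of them do.

With the choices fixed, $\mathit{Mix}$ applies a single polymorphism $t$ to $x,s^1,\dots,s^M$. Put $y^i=t(x,s^1,\dots,s^i,x,\dots,x)$. Then $y^0=x$ by idempotence, and $\Delta(y^{i-1},y^i)\subseteq\Delta(x,s^i)$.
\end{proof}

\begin{theorem}\label{thmP}
$P(I,k,r)$ runs in polynomial time. It returns $k$ solutions of value at least $r$, unless $\opt<(2q^2+4)kr$. Hence \divcsp{} can be approximated within $(4q^2+8)k$.
\end{theorem}

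\begin{proof}
Line 3 is implemented by the search tree for $V\setminus W$, with equality as every congruence. Each pass of the first loop enlarges $W$, so $|S|\le2n$. The second loop makes at most $k$ passes. The running time is therefore polynomial, and any solutions returned clearly have value at least $r$.

Suppose that $P$ returns $\bot$. Among any $k$ solutions two agree outside $W$, so $\opt\le|W|$. Moreover $|C|<k$, and every member of $S\cup T$ has a \emph{centre} in $C$ at distance less than $r$.

Fix $x\in C$. Consecutive solutions of its walk are at distance less than $2r$, so their centres are at distance less than $4r$. All these centres therefore lie in the same tree of the forest as $x$, and agree with $x$ outside $Z$. Thus the end of the walk differs from $x$ in fewer than $r$ variables outside $Z$. Lemma \ref{walk} gives $|Y_x|<2q^2r$.

If $u,w$ were picked in Line 5 and $x$ is the centre of $u$, then $u,w\in S_x$, and so $\Delta(u,w)\subseteq Z\cup Y_x$. Hence
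\[
\opt\le|W|\le|Z|+\sum_{x\in C}|Y_x|<4kr+2q^2kr .
\]

Finally, if $\opt\ge1$ then $P$ succeeds for $r=1$ in Line 4. Let $r\le n+1$ be the first number for which it fails. The answer for $r-1$ has value at least $r/2$, which gives the ratio.
\end{proof}

\subsection{Using Branching}

We now assume in addition that no implication is definable. Put
\[
\kappa=(2q^3)^{-q},\qquad \ell=\lceil16\ln k\rceil,\qquad L=2\ell/\kappa .
\]
Each free variable $v$ will be given a proper congruence $\theta_v$ of $D_v$. A \emph{ladder} is a sequence of distinct variables $v_1,v_2,\dots$ together with solutions $u^i,w^i$ that lie in the same class at each of $v_1,\dots,v_{i-1}$ and in different classes at $v_i$. A subsequence of a ladder is a ladder. A path of $L$ edges from the root of a search tree yields a ladder of length $L$, since every inner node has at least two children.

The choice of the congruences is postponed, and so is the helper $\mathit{Spread}$, which turns disjoint ladders into $k$ distant solutions. The sets $\mathit{Net}$ and $\mathit{Cand}$ are global.

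\begin{program}
\item \textbf{algorithm} $Q(I,k)$
\item $\mathit{Net}:=\emptyset$; $\mathit{Cand}:=\emptyset$; $\mathit{Branch}(I,\emptyset)$
\item choose $k$ members of $\mathit{Net}$ one by one, each at maximum distance from the set of earlier ones, and add this $k$-tuple to $\mathit{Cand}$
\item \textbf{return} a member of $\mathit{Cand}$ of largest value
\end{program}

\begin{program}
\item \textbf{algorithm} $\mathit{Branch}(J,Z)$
\item $Y:=$ the free variables of $J$ that are not in $Z$
\item \textbf{if} $Y=\emptyset$ \textbf{then} add one solution of $J$ to $\mathit{Net}$ and \textbf{return}
\item compute the congruences $\theta_v$ for the instance $J$
\item \textbf{while} the search tree for $Y$ has depth at least $L$ \textbf{do}
\item \quad take a ladder of length $L$ from it, and move its variables from $Y$ to $Z$
\item \textbf{if} ladders were found \textbf{then} add $\mathit{Spread}$ of these ladders to $\mathit{Cand}$
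\item \textbf{for} every leaf of the search tree for $Y$ \textbf{do}
\item \quad $J':=J$ with each $v\in Y$ restricted to its class at the leaf; $\mathit{Branch}(J',Z)$
\end{program}

The first step towards $\mathit{Spread}$ is to find a group in every subuniverse. The proof uses the minimal sets of Hobby and McKenzie \cite{HM}.

\begin{lemma}\label{group}
Let $E$ be a subuniverse with $|E|\ge2$. There are a set $N\subseteq E$, a map $\pi$ from $N$ onto a nontrivial abelian group $G$, and $E$-polynomials $\oplus$ and $e$ such that $N\oplus N\subseteq N$, $e(E)\subseteq N$, and
\[
\pi(x\oplus y)=\pi(x)+\pi(y),\qquad \pi(e(x))=\pi(x)\qquad\text{for all }x,y\in N .
\]
\end{lemma}

\begin{proof}
Let $B$ be minimal among the subuniverses with at least two elements that absorb $E$. By transitivity, every proper subuniverse that absorbs $B$ is a singleton. Let $\theta$ be a maximal proper congruence of $B$. The $B$-polynomials act on $B/\theta$. Choose a unary one, $h$, that is nonconstant on $B/\theta$ and whose image $U\subseteq B/\theta$ is as small as possible. Then every unary $B$-polynomial is constant or injective on $U$.

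Call $x,y\in B$ equivalent if $h(p(x))$ and $h(p(y))$ are in the same $\theta$-class for every unary $B$-polynomial $p$. This is a proper congruence containing $\theta$, so it equals $\theta$. Hence some $h\circ p$ is nonconstant on $U$, and so permutes $U$. A suitable power $e_0$ of it maps $B/\theta$ onto $U$ and is the identity on $U$.

The restrictions to $U$ of the operations $e_0\circ g$, for $B$-polynomials $g$, satisfy the hypotheses of (F3). Indeed, the cyclic polymorphism gives an idempotent cyclic operation on $U$, which depends on all its arguments. There are two cases.

\emph{Case 1: one of these operations, $\oplus$, makes $U$ an abelian group.} Let $G=U$, let $N$ be the union of the classes in $U$, and let $\pi$ be the quotient map. Let $t$ witness that $B$ absorbs $E$. The operation $e_0\circ t$ is idempotent on $U$, hence nonconstant. So we can fix all its arguments but one to elements of $N$ and obtain a unary polynomial that is nonconstant on $U$. This polynomial permutes $U$, and by absorption it maps $E$ into $N$. A suitable power of it is the required $e$.

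\emph{Case 2: $U=\{0,1\}$ and all these operations are monotone.} We derive a contradiction. For $x,y\in B$ write $x\le y$ if, for every unary $B$-polynomial $p$, the class of $e_0(p(x))$ is at most that of $e_0(p(y))$. This relation is reflexive, transitive and definable. It contains $\theta$ and all pairs from class 0 to class 1, but no pair from class 1 to class 0. Its connected components form a congruence strictly larger than $\theta$, so it is connected. By (F2), some singleton $\{b\}$ absorbs $B$.

For $c\in B$ the sets ${\uparrow}c=\{x:c\le x\}$ and ${\downarrow}c=\{x:x\le c\}$ are subuniverses. If $\{c\}$ absorbs $B$, then so do they, with the same witness. Hence each of ${\uparrow}b$ and ${\downarrow}b$ is $\{b\}$ or $B$. They are not both $\{b\}$, since $\le$ is connected, and not both $B$, since $\le$ is not $B^2$. Reversing $\le$ if necessary, we have ${\downarrow}b=\{b\}$ and ${\uparrow}b=B$.

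Let $a\in B\setminus\{b\}$, and take $c$ and $m$ from Lemma \ref{join}. For $x,z\in B$ we have $m(x,x,z)\ge m(x,b,b)$ and $m(x,x,z)\ge m(b,b,z)$. So the operation $m(x,x,z)$ witnesses that ${\uparrow}c$ absorbs $B$. Since $b\notin{\uparrow}c$, we get ${\uparrow}c=\{c\}$. Also $c\in\gen{a,b}\subseteq{\downarrow}a$, whence $c=a$. Thus $\{a\}$ absorbs $B$, and so does ${\downarrow}a$. The latter contains $a$ and $b$ and therefore equals $B$.

We have shown that ${\uparrow}a=\{a\}$ and ${\downarrow}a=B$ for every $a\ne b$ in $B$. This forces $|B|=2$, and then $\le$ is a definable implication.
\end{proof}

The polynomial $e$ handles values in $E$, but a variable may take other values too. The next lemma shows that the values which cannot be brought into the group can be used to escape from $E$. With the notation of Lemma \ref{group}, call a unary $E$-polynomial $f$ \emph{faithful} if $f(N)\subseteq N$ and $\pi\circ f=\pi$ on $N$. For each $E$ fix a faithful $f$ for which the set $F_E=\{a\in D:f(a)\in N\}$ is largest. Put $\chi_E=\pi\circ f:F_E\to G$.

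\begin{lemma}\label{rule}
Every subuniverse $E$ with $|E|\ge2$ has an escape rule with $F=F_E$ and $A=D\setminus F_E$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of values that no faithful polynomial maps into $N$. It is disjoint from $E$, since $e$ is faithful. Faithful polynomials are closed under composition. Hence $f(\Lambda)\subseteq\Lambda$, and the maximality of $F_E$ gives $f(D\setminus F_E)\subseteq\Lambda$.

Let $y\in\Lambda$ and $u\in N$. Suppose that a faithful $g$ maps $y\oplus u$ into $N$, and choose $u'\in N$ with $\pi(u')=-\pi(u)$. Then $x\mapsto g(x\oplus u)\oplus u'$ is faithful and maps $y$ into $N$, which is impossible. So $y\oplus u\in\Lambda$, and likewise $u\oplus y\in\Lambda$. The three inclusions now hold for $y*z=f(y\oplus f(z))$.
\end{proof}

Say that a variable $v$ \emph{accepts} a pattern $\pat$ of length at least two if $\gen\pat\subseteq D_v\subseteq F_{\gen\pat}$.

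\begin{lemma}\label{frame}
In polynomial time one can assign to every free variable $v$ a pattern $\pat_v$ that it accepts, with the following property. Given any nonempty set $Y$ of free variables, one can compute in polynomial time a pattern $\pat$ and a frame $X$ such that, for at least $\kappa|Y|$ variables $v\in Y$, we have $\pat_v=\pat$ and $X$ shows $\pat$ at $v$.
\end{lemma}

\begin{proof}
Fix a list $s^1,\dots,s^M$ of solutions in which every variable $v$ takes every value of $D_v$. For a pattern $\pat=(p_0,\dots,p_t)$ define a random frame as follows. Let $x^0=s^1$. For $i<t$ let $x^{i+1}$ be the result of $\mathit{Mix}$ on the list, with the frame $(x^0,\dots,x^i)$ and a rule for $E_i=\gen{p_0,\dots,p_i}$. For $i=0$ use the rule of Lemma \ref{mix}(b), with $a\ne p_0$ chosen uniformly at random. For $i\ge1$ use the rule of Lemma \ref{rule}.

We build $\pat_v$ entry by entry, starting with $p_0=s^1(v)$. Suppose that $p_0,\dots,p_i\in D_v$ have been chosen and that $v$ does not yet accept this pattern. Condition on $(x^0,\dots,x^i)$ showing it at $v$. The distribution of $x^{i+1}(v)$ is then determined, and it is computable by dynamic programming. Some $s^j(v)$ is outside the set $F$ of the rule: for $i=0$ because $v$ is free, and for $i\ge1$ because the pattern is not accepted. By Lemma \ref{mix}, $x^{i+1}(v)\notin E_i$ with probability at least $1/(2q)$. Choose a value $p_{i+1}\notin E_i$ that has probability at least $1/(2q^2)$. It belongs to $D_v$.

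The sets $E_i$ grow strictly, so an accepted pattern is reached within $q-1$ steps. The random frame for $\pat_v$ shows $\pat_v$ at $v$ with probability at least $(2q^2)^{-q}$.

There are at most $q^q$ patterns. Given $Y$, let $\pat$ be the most frequent one among the $\pat_v$ with $v\in Y$. Its random frame has the required property at $\kappa|Y|$ or more variables in expectation. The process at a single variable has boundedly many states, so conditional expectations apply.
\end{proof}

We can now specify Line 4 of $\mathit{Branch}$. For a free variable $v$ let $E=\gen{\pat_v}$, and for $a,a'\in D_v$ define
\[
a\mathrel{\theta_v}a'\iff \chi_E(p(a))=\chi_E(p(a'))\text{ for every unary $D_v$-polynomial }p .
\]
This is a congruence of $D_v$. It is proper because $\chi_E$ is nonconstant on $N\subseteq D_v$.

\begin{lemma}\label{spread}
Given $m\ge1$ ladders of length $L$ on disjoint sets of free variables, one can compute in polynomial time $k$ solutions of value at least $\kappa^2mL/32$. This computation is $\mathit{Spread}$.
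\end{lemma}

\begin{proof}
Apply Lemma \ref{frame} to the $mL$ variables of the ladders, obtaining $\pat$ and $X$. Call such a variable $v$ \emph{good} if $\pat_v=\pat$ and $X$ shows $\pat$ at $v$. There are at least $\kappa mL=2\ell m$ good variables. Hence the number $m'$ of ladders with at least $\ell$ good variables satisfies $m'\ge\ell m/L=\kappa m/2$. Keep only these ladders, and only $\ell$ good variables in each. Let $Y$ be the set of variables kept, and let $G,\pi,\oplus,f,\chi$ be the objects fixed for $\gen\pat$. Every solution $u$ has a vector $\chi(u)\in G^Y$.

Consider a variable $v_i$ of a ladder, with its solutions $u^i,w^i$. For some $D_{v_i}$-polynomial $p$, the map $\chi\circ p$ separates $u^i(v_i)$ from $w^i(v_i)$. Replace each constant of $p$ by a solution with that value at $v_i$, and apply the resulting operation to $u^i$ and to $w^i$. The two new solutions still lie in the same class at each earlier variable of the ladder. So we may assume that
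\begin{equation}\label{tri}
\chi(u^i)-\chi(w^i)\text{ is zero at }v_1,\dots,v_{i-1}\text{ and nonzero at }v_i .
\end{equation}

Let $K$ be the subgroup of $G^Y$ generated by the vectors $\chi(u)$, where $u$ ranges over the solutions of all the ladders. If the numbers $\lambda_u$ are independent and uniform in $\{1,\dots,|G|\}$, then $\sum_u\lambda_u\chi(u)$ is uniform in $K$. Form the same sum of the $f(u)$ with $\oplus$, evaluating over $X$. This gives a solution $y$ such that $\pi\circ y$, restricted to $Y$, is that element of $K$.

Take $k$ independent solutions of this kind. For any two, the difference of their vectors is uniform in $K$. Condition on its entries at $v_1,\dots,v_{i-1}$ in some ladder. By (\ref{tri}), its entry at $v_i$ is uniform on a coset of a nontrivial subgroup of $G$, so it is nonzero with probability at least $1/2$. Say that the pair \emph{fails} on the ladder if fewer than $\ell/4$ of the entries are nonzero. By Hoeffding's inequality this has probability at most $e^{-\ell/8}\le k^{-2}$.

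The expected number of failures, over all pairs and ladders, is thus less than $m'/2$. Each failure probability is computable by dynamic programming over $G^\ell$, which has size $k^{O(1)}$. So we can fix the coefficients such that no pair fails on at least $m'/2$ of the ladders. Any two of the $k$ solutions are then at distance at least $m'\ell/8\ge\kappa^2mL/32$.
\end{proof}

\begin{theorem}\label{thmQ}
$Q$ runs in polynomial time and has ratio $2+64q/\kappa^2$.
\end{theorem}

\begin{proof}
\emph{For the running time:} In a recursive call, every variable that is free and outside $Z$ has a strictly smaller set $D_v$ than in the parent call, since $\theta_v$ is proper. So a path of the recursion contains at most $q-1$ calls that pass Line 3 of $\mathit{Branch}$. Line 5 inspects a search tree only to depth $L$, and the tree in Line 8 has at most $q^L$ leaves. Since $q^{qL}=k^{O(1)}$, the total time is polynomial.

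\emph{For the ratio:} Let $\beta$ be the value returned, and let $z$ be the largest size of $Z$ in a call that stops in Line 3. If $z>0$, then some call on the path to it moved at least $z/q$ variables to $Z$. Lemma \ref{spread} gives $\beta\ge\kappa^2z/(32q)$, which also holds if $z=0$.

Every solution of $I$ is a solution of the instance $J$ of some call that stops in Line 3. Outside $Z$ it agrees with the solution which that call adds to $\mathit{Net}$. Hence some $k$-tuple from $\mathit{Net}$ has value $\sigma\ge\opt-2z$. Each solution chosen in Line 3 of $Q$ is at distance less than $\sigma/2$ from at most one member of this tuple. So, while fewer than $k$ have been chosen, some member is at distance at least $\sigma/2$ from all of them. Therefore $\beta\ge\sigma/2$, and
\[
\opt\le2\beta+2z\le(2+64q/\kappa^2)\beta . \qedhere
\]
\end{proof}

\section{Lower Bounds for \textsc{diverse csp}}

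A definable relation can be used as a constraint at the cost of a bounded number of auxiliary variables. A variable can be given a polynomially bounded weight by attaching copies with equality constraints.

\subsection{Using Independent Sets}

The following reduction is of the kind known from the maximum solution problem \cite{JKN}.

\begin{theorem}\label{conflict}
If a conflict relation is definable, then for all fixed $k\ge2$ and $\varepsilon>0$ it is NP-hard to approximate \divcsp{} within $n^{1/3-\varepsilon}$.
\end{theorem}

\begin{proof}
Take a graph with $h$ vertices and independence number $\alpha$. Give each vertex a variable of weight $h^2$, and put the conflict relation on every edge. There are $O(h^2)$ auxiliary variables, and $n=O(h^3)$.

In any solution, the vertices with a given value other than $b$ form an independent set. Hence $\opt\le(2q\alpha+O(1))h^2$. Conversely, giving the value $a$ to an independent set and $b$ to all other vertices extends to a solution. Taking $k$ disjoint parts of a maximum independent set gives $\opt\ge\lfloor\alpha/k\rfloor h^2$. It is NP-hard to distinguish $\alpha\ge h^{1-\varepsilon}$ from $\alpha\le h^{\varepsilon}$ \cite{Zuck}, and the resulting gap is $\Omega(n^{(1-2\varepsilon)/3})$.
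\end{proof}

\subsection{Using Small Set Expansion}

For a vertex set $S$ in a regular graph, let $e(S)$ be the probability that a random edge has both ends in $S$. The \emph{Small Set Expansion Hypothesis} \cite{RS} states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish these two cases:
\begin{description}
\item[Yes:] some set $S$ of density $\delta$ has $e(S)\ge(1-\eta)\delta$;
\item[No:] every set $S$ of density $\delta$ has $e(S)\le\eta\delta$.
\end{description}
We may assume that sets of density $\delta$ have at least two vertices. A random such set has $\Ex\,e(S)\ge\delta^2/2$, so we may also assume $\delta\le2\eta$.

The \emph{influence} of coordinate $i$ on $g:\{0,1\}^m\to\{0,1\}$ is the probability that flipping it in a uniform input changes $g$. We use the following consequence of \cite{KKL,Fri}. For every $k$ there is a $\tau\in(0,1)$, independent of $m$, such that every $g$ with variance at least $1/(8k)$ and total influence at most $16k^2$ has a coordinate of influence at least $2\tau$. The last step of the proof below, from influential coordinates to small sets, follows the method of \cite{RS,RST}.

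\begin{theorem}\label{sse}
Assume the Small Set Expansion Hypothesis. If an implication is definable, then for every fixed $k\ge8000$ it is NP-hard to approximate \divcsp{} within $k/8000$.
\end{theorem}

\begin{proof}
\emph{The construction.} Let $T\ge32k^2/\tau$ be a multiple of $k$, and put $\gamma=2^{-T-3}$ and $M=\lceil1/(\tau^2\gamma)\rceil$. Choose $\eta<1/(256k^2M^2)$; in particular $\eta\le\gamma$. Let $H$ consist of $k$ disjoint copies of the input graph. Put
\[
\sigma=\delta/k,\qquad \nu=\lceil1/(T\sigma)\rceil,\qquad m_t=(T+t)\nu\quad(1\le t\le T).
\]
Since $T\sigma\le1$, we have $1\le m_t\sigma\le4$.

A \emph{step} in $H$ has three parts: jump to a uniform vertex with probability $\gamma$, follow a random edge, and again jump with probability $\gamma$. An \emph{$s$-walk} is a sequence of $s$ vertices obtained by steps from a uniform vertex. This process is stationary and reversible. Take $m$ independent $s$-walks, keep each with probability $1/2$, and let $X(m,s)$ be the set of vertices on the walks kept. Put $X_t=X(m_t,2^t)$.

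Introduce a variable for every set of at most $m_T2^T$ vertices of $H$. Add implications so that the solutions correspond to the families $\cF$ of such sets that are closed under taking subsets. Give the variable for $X$ exactly $\frac{R}{T}\sum_t\Pr[X_t=X]$ additional copies. Here $R$ is chosen so that these numbers are integers and all other variables together number at most $R/k$. As the number and length of the walks are constants, a polynomial $R$ suffices. The distance between two solutions, divided by $R$, lies between $\bar d$ and $\bar d+1/k$, where
\[
\bar d(\cF,\cF')=\frac1T\sum_{t=1}^T\Pr[X_t\text{ belongs to exactly one of }\cF,\cF'] .
\]
We show that $\opt\ge R/1280$ in the Yes case and $\opt\le6R/k$ in the No case. This proves the theorem.

\emph{The Yes case.} Let $S_1,\dots,S_k$ be the copies of $S$, each of density $\sigma$ in $H$. Let $\cF_i$ consist of the sets disjoint from $S_i$. A step leaves $S_i$ with probability at most $(\eta+2\gamma)\sigma$, and enters it with the same probability. So a walk with at most $2^T$ vertices is kept and meets $S_i$ with probability at most $\sigma$. It is kept and lies inside $S_j$ with probability at least $\sigma/4$.

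Hence $X_t$ avoids $S_i$ with probability at least $(1-\sigma)^{4/\sigma}\ge4^{-4}$. Given this, for $j\ne i$ it meets $S_j$ with probability at least $1-e^{-1/4}>1/5$. Thus $\bar d(\cF_i,\cF_j)\ge1/1280$.

\emph{The No case.} First, if $u,u'$ are $[0,1]$-valued functions on $H$ with means at most $M\sigma$, and $(v,v')$ is a random directed edge, then
\begin{equation}\label{small}
\Ex\,u(v)u'(v')\le8kM^2\eta\sigma .
\end{equation}
To see this, consider one copy of the input graph, on which the means are at most $M\delta$. By bilinearity we may take $u,u'$ to be indicators of sets, whose union $U$ has density at most $2M\delta$. Enlarge $U$ to density $\delta$ if it is smaller. A random subset of $U$ of density $\delta$ retains each edge inside $U$ with probability at least $1/(8M^2)$. So $e(U)\le8M^2\eta\delta$, and averaging over the copies gives (\ref{small}).

Fix a family $\cF$. Put $\mu(m,s)=\Pr[X(m,s)\in\cF]$, which is nonincreasing in both arguments, and $\mu_t=\mu(m_t,2^t)$. We claim that
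\begin{equation}\label{sharp}
1/k\le\mu_t\le1-1/k\quad\text{for at most $T/k$ indices }t .
\end{equation}
This suffices, for the following reason. Associate with each family the number of indices with $\mu_t>1-1/k$. Among $k$ families, two have numbers that differ by at most $2T/k$. For all but $3T/k$ indices, these two families both have $\mu_t>1-1/k$ or both have $\mu_t<1/k$. So $\bar d\le5/k$ for them, and $\opt\le6R/k$.

Suppose that (\ref{sharp}) is false. Then for some $t$ both $\mu_t$ and $\mu_{t+1}$ are in the stated interval and $\mu_t-\mu_{t+1}\le k/T$. Put $s=2^t$. By averaging there is an $m$ with $m_t<m\le m_{t+1}$ such that
\begin{equation}\label{drop}
\mu(m-1,s)-\mu(m,s)\le\frac{k}{T\nu}\le\frac{2k}{m},\qquad
\mu(m,s)-\mu(m,2s)\le\frac kT .
\end{equation}
Write $\mu=\mu(m,s)$, so that $\mu(1-\mu)\ge1/(2k)$.

Let $A$ be a tuple of $m$ independent $s$-walks. For $x\in\{0,1\}^m$ let $g_A(x)$ indicate that the vertex set of the walks selected by $x$ belongs to $\cF$. This function is nonincreasing, so its influences are $I_i(A)=2\Ex_x[(-1)^{x_i}g_A(x)]$. By symmetry and (\ref{drop}),
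\[
\Ex_A\sum_iI_i(A)=2m\bigl(\mu(m-1,s)-\mu(m,s)\bigr)\le4k .
\]
For a fixed $x$ with complement $\bar x$, the random variables $g_A(x)$ and $g_A(\bar x)$ are independent. Convexity of the variance therefore gives
\[
\Var_A\,\Ex_xg_A(x)\le\Ex_x\Var_A\frac{g_A(x)+g_A(\bar x)}2
=\frac12\Ex_x\Var_A\,g_A(x)\le\frac{\mu(1-\mu)}2 .
\]
By the law of total variance, $\Ex_A\Var_x\,g_A(x)\ge1/(4k)$. Since variances are at most $1/4$, the variance of $g_A$ is at least $1/(8k)$ with probability at least $1/(2k)$. Its total influence exceeds $16k^2$ with probability at most $1/(4k)$. So with probability at least $1/(4k)$, some $I_i(A)$ is at least $2\tau$.

Now let $A$ and $A'$ be the first and second halves of $m$ independent $2s$-walks. The function defined by the whole walks is at most $\min(g_A,g_{A'})$, so $\Ex|g_A(x)-g_{A'}(x)|\le2k/T$ by (\ref{drop}). Also $|I_i(A)-I_i(A')|\le2\Ex_x|g_A(x)-g_{A'}(x)|$ for every $i$. By Markov's inequality, the right side exceeds $\tau$ with probability at most $4k/(T\tau)\le1/(8k)$.

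Put $J(A)=\{i:I_i(A)\ge\tau\}$. Parseval's identity gives $\sum_iI_i(A)^2\le1$, so $|J(A)|\le\tau^{-2}$. We have shown that $J(A)$ and $J(A')$ intersect with probability at least $1/(8k)$. By symmetry,
\begin{equation}\label{common}
\Pr[1\in J(A)\cap J(A')]\ge\frac1{8km}\ge\frac{\sigma}{32k} .
\end{equation}

Let $(v_i,v_i')$ be the edge followed by walk $i$ in the step between its halves. Given these edges, $A$ and $A'$ are independent; the distribution of $A$ depends only on the $v_i$, and that of $A'$ only on the $v_i'$. Fix the edges for $i\ge2$, and put
\[
u(v)=\Pr[1\in J(A)\mid v_1=v],\qquad u'(v')=\Pr[1\in J(A')\mid v_1'=v'] .
\]
Generate each first half backwards from $v_i$. With probability $\gamma$ this begins with a jump, and the half is then a \emph{fresh} $s$-walk, independent of $v_i$. If $v_1$ is uniform, then the first half of walk 1 is fresh as well. The fresh walks are exchangeable, and permuting the walks permutes $J(A)$ accordingly. So, with $\xi$ binomial with parameters $m-1$ and $\gamma$,
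\[
\Ex\,u\le\tau^{-2}\,\Ex\frac1{1+\xi}\le\frac1{\tau^2\gamma m}\le M\sigma .
\]
The same holds for $u'$. By (\ref{small}), the probability in (\ref{common}) is at most $8kM^2\eta\sigma<\sigma/(32k)$. This contradiction proves (\ref{sharp}).
\end{proof}

Theorem \ref{main} follows from (F1) and Theorems \ref{thmP}, \ref{thmQ}, \ref{conflict} and \ref{sse}.

\section{Conclusions}

For tractable languages with equality and constants, two kinds of binary relation govern the search for many distant solutions. A conflict relation makes even two solutions hard to separate. An implication costs a factor of order $k$, assuming the Small Set Expansion Hypothesis. Without either, an external solver and a fixed set of polymorphisms give a constant ratio for every $k$.

Three questions remain. The first is to classify languages without constants, where endomorphisms produce distant solutions of their own. The second is whether Theorem \ref{sse} holds assuming only $\mathrm{P}\ne\mathrm{NP}$. The third is whether the ratio of $Q$ can be made polynomial in the size of the domain.

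\end{document}
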